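# Flow Sampling Over a Rate-Limited Link: Matching the Clairvoyant Variance with Polylogarithmic Extra Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract**— A flow monitor is limited both in the number of records it can hold and in the rate at which it can export them. An exported record cannot be recalled, although the best probability with which to sample it depends on traffic that arrives later.

We show that a little extra buffer removes this handicap entirely. Consider one buffer, one link, and any fixed input of records with integer sizes whose total is at most a known bound $W$. We construct an online unbiased sampler that never holds more than $B+O(\log^4W)$ records. Each record's estimate has no more variance than under the optimal sampler that has buffer $B$, the same link, and advance knowledge of the input. With $O(\eta^{-1}\log^4W)$ extra places, every linear query also has at most $1+\eta$ times the variance of independent sampling at the optimal probabilities. The sampler may reorder records, and estimates are formed when the buffer is emptied at the end. It uses numerical working storage polynomial in $W$, which is not counted as buffer.

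No constant number of extra places gives the per-record guarantee for all $B$ and $W$. A sampler with uncorrelated estimates needs a buffer of size $\Omega(W^{1/3})$ to match even the total variance.

## I. Introduction

### A. Background

Network usage is estimated by summing the sizes of the flow records that satisfy a query. When only a sample is retained, each retained size is scaled up to make the sum unbiased. Threshold sampling [6] keeps a record of size $x$ with probability $\min\{1,x/z\}$. It minimizes the sum of the variances for a given expected sample size.

Duffield, Lund and Thorup [5] asked for a hard limit on the sample size, and introduced what is now called priority sampling. Its estimates are unbiased and uncorrelated. They conjectured that slightly more space would make it as accurate as threshold sampling. Szegedy [14] proved that one extra sample suffices for the sum of the variances. VarOpt sampling [3], [4] attains the optimal inclusion probabilities exactly. For a single reservoir, therefore, ignorance of the future costs nothing.

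### B. Motivation

The resources that motivate [5] include transmission bandwidth as well as storage. A reservoir handles bandwidth by dividing time into windows and exporting a fixed quota from each. This prevents a burst from using capacity that a later quiet window leaves idle. The best use of a buffer and a link calls for a threshold that varies with time and depends on future traffic.

A reservoir can correct a threshold that was too low by discarding more records. A monitor that has exported those records cannot. Sampling noise is a second obstacle. Even at the correct threshold, the number of independent selections from $n$ records can fluctuate by order $\sqrt n$. On a fully loaded link, these fluctuations overflow a small buffer or leave the link idle.

We ask whether the exact optimality available for a reservoir can nevertheless be recovered.

### C. Contribution and Outline

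Theorem 1 shows that it can, record by record, with $O(\log^4W)$ extra places. Here $W$ bounds the total of the integer record sizes, and only stored records count against the buffer. The link is unchanged, except that the extra places are emptied once, at the end.

Section II gives the model and shows that the optimal thresholds can be reconstructed from numbers computed online. Section III constructs dependent priorities, in which each new priority is tilted to cancel earlier counting errors. The cancellation must work for all thresholds that might later prove optimal. Section IV bounds buffer use and variance.

Section V gives three lower bounds. They show that the extra buffer must grow, that estimates must be correlated if the buffer is to stay small, and that fixing weights at export is costly. Sections VI–VIII cover implementation, related work and open questions. Most proofs are in Section IX.

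## II. The Clairvoyant Optimum

### A. Model and Main Theorem

An *input* is a sequence of events $t=1,\dots,T$, fixed before sampling begins. Each event is either a *slot* of the link or the *arrival* of a record of integer size $x_t\ge1$. Records are indexed by their arrival times. There are $n$ records, of total size at most $W$. The pattern of slots is arbitrary, and $e(I)$ denotes the number of slots in an interval $I$ of events.

A scheme with *buffer* $K$ holds at most $K$ records after each event, whatever its random choices. It may discard records, and it may send any one held record at each slot. After event $T$ it sends everything it holds. It produces estimates $\widehat x_i$, which must vanish for records that are never sent. It is *unbiased* if $\mathsf E\widehat x_i=x_i$ for all $i$. An *online* scheme knows $W$ but no future events, and learns that the input has ended only after event $T$.

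For any scheme with buffer $B$, the delivery probabilities obey

$$\sum_{i\in I}p_i\le B+e(I)\qquad\text{for every interval }I. \tag{1}$$

Unbiasedness and Cauchy–Schwarz give $\mathsf{Var}\,\widehat x_i\ge x_i^2(1/p_i-1)$. From now on, $p$ denotes the unique minimizer of $\sum_i x_i^2/p_i$ over $(0,1]^n$ subject to (1), and

$$V_i=x_i^2(1/p_i-1).$$

A clairvoyant scheme attains these variances. It selects a record whenever the running sum of $p$, shifted by a uniform random number, passes an integer, and it assigns weight $x_i/p_i$. At most $B+e(I)$ records are selected in any interval, so an ordinary queue of capacity $B$ delivers them. Thus $\sum_iV_i$ is the least total variance of any unbiased scheme with buffer $B$.

**Theorem 1:** Let $B\ge1$, $W\ge2$ and $0<\eta\le1$. There is an online unbiased scheme with nonnegative estimates and buffer $B+O(\eta^{-1}\log^4W)$ such that, on every input of total size at most $W$:

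(i) $\mathsf{Var}\,\widehat x_i\le V_i$ for every record $i$;

(ii) $\mathsf{Var}\sum_i a_i\widehat x_i\le(1+\eta)\sum_i a_i^2V_i$ for every fixed real vector $a$.

The sum in (ii) is the variance under independent sampling with probabilities $p$. Taking $a$ to be an indicator gives the bound for an arbitrary class of traffic.

### B. Thresholds in Hindsight

We work with reciprocal thresholds $y=1/z\in[0,1]$, and put $F_t(y)=\min\{1,x_ty\}$. For each $y$, consider a fluid queue of capacity $B$ that receives the amount $F_t(y)$ at arrival $t$. Its content starts at $q_0(y)=0$. We define its evolution together with a *cut* $c_t\in[0,1]$ and a map $\psi_t$.

At an arrival,

$$q_t=\min\{B,q_{t-1}+F_t\},\qquad c_t=\max\{y:q_{t-1}(y)+F_t(y)\le B\},\qquad \psi_t(y)=\min\{y,c_t\}.$$

At a slot,

$$q_t=(q_{t-1}-1)^+,\qquad c_t=\max\{y:q_{t-1}(y)\le1\},\qquad \psi_t(y)=\max\{y,c_t\}.$$

These quantities are deterministic and can be computed online. Each $q_t$ is continuous and nondecreasing, with $q_t(0)=0$. Hence, at arrivals and slots respectively,

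$$q_t=(q_{t-1}+F_t)\circ\psi_t,\qquad q_t=(q_{t-1}\circ\psi_t-1)^+. \tag{2}$$

The *trajectory* ending at $(t,y)$ is defined backwards by $y_t=y$ and $y_{s-1}=\psi_s(y_s)$. Let $Y_0,\dots,Y_T$ be the trajectory ending at $(T,1)$.

**Theorem 2:** The optimal probabilities are $p_i=F_i(Y_{i-1})$. Every cut is a positive fraction with denominator at most $W$. In particular, either $p_i=1$ or $1/W\le p_i\le1-1/W$.

## III. Sampling & Unbiased Estimation

We may assume that $W=2^L$ for an integer $L\ge2$. The letter $C$ denotes absolute constants, which may differ between occurrences.

### A. The Queue

Record $t$ receives a number $U_t\in(0,1]$, specified below, and a *label* $\ell_t=U_t/x_t$. The label is the reciprocal of the priority used in [5]. Records are initially unmarked.

- At an arrival, insert the new record. Then discard every unmarked record whose label exceeds $c_t$.
- At a slot, mark every record whose label is at most $c_t$. Send a marked record if there is one. Otherwise send the held record of smallest label, if any.

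*Every record with $\ell_i\le Y_{i-1}$ is delivered.* Indeed, suppose that it is unmarked and $\ell_i\le Y_{t-1}$. At an arrival $t$ we have $Y_{t-1}=\min\{Y_t,c_t\}$, so the record is kept and $\ell_i\le Y_t$. At a slot, either it is marked or $\ell_i\le Y_t$.

We must now choose labels that keep this queue close to the fluid queue.

### B. Splitting the Noise by Scale

A record with $u=F_t(y)$ contributes the counting error

$$g(U,u)=\mathbf 1\{U\le u\}-u.$$

One record cannot cancel a sharp step in the accumulated error unless its distribution is changed drastically. We therefore split $g$ into parts that vary on different scales of $\log y$, and cancel finer parts more slowly.

Norms and inner products below are in $L^2(dU)$ on $(0,1]$. A dot denotes $u\,\partial/\partial u$.

**Lemma 1:** For $0<u\le1$ there are a decomposition $g=h_*+\sum_{k=0}^Lh_k$ and functions $v_k(u)\ge0$ with the following properties. All these functions vanish at $u=1$, and $h_k,v_k$ are locally Lipschitz in $u$. Write $\bar v_k=v_k+W^{-2}$.

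(i) $\sum_kv_k\le u(1-u)$ and $\langle g,h_k\rangle=v_k$. For all real $m_k$,
$$\Big\|\sum_km_kh_k\Big\|^2\le\sum_km_k^2v_k.$$

(ii) $|h_k|\le L$, $\;|h_*|\le L+1$ and $\|h_*\|^2\le1/W$.

(iii) $\bar v_k\le Cu2^{-k}$ for $u\ge1/W$.

(iv) For almost every $u$,
$$|\dot v_k|\le CL2^k\bar v_k,\qquad \|\dot h_k\|^2\le CL^24^k\bar v_k,\qquad |\dot h_k|\le CL^22^k.$$

### C. Drawing the Labels

Set

$$\gamma=\frac{\eta^2}{C_2L^5},\qquad A=C_1\sqrt{L/\gamma}=O(L^3/\eta).$$

Here $C_1$ is a large absolute constant, and $C_2$ is large in terms of $C_1$. In particular, $A\ge2L+2$, $\gamma\le\eta/4$ and $2\gamma A\le\eta$.

Let $\mathcal Y$ be the set of fractions in $[1/W,1]$ with denominator at most $W^3$. It has at most $W^6$ elements, and contains every cut and every $1/x_t$. The scheme maintains functions $R_{t,0},\dots,R_{t,L}$ and $Z_t$ on $\mathcal Y$, all initially zero. They hold the uncancelled error.

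At arrival $t$, put $v_{t,k}(y)=v_k(F_t(y))$ and

$$\pi_t=F_t-\gamma\sum_kv_{t,k}R_{t-1,k},\qquad \pi_t(0)=0. \tag{3}$$

This is the intended distribution function of the new label. For consecutive points $y<y'\le1/x_t$ of $\mathcal Y\cup\{0\}$, define

$$f_t(U)=\frac{\pi_t(y')-\pi_t(y)}{F_t(y')-F_t(y)}\qquad\text{for }F_t(y)<U\le F_t(y').$$

Since $\pi_t(1/x_t)=1$, the function $f_t$ has integral one. The scheme checks that, everywhere and for all $k$,

$$|R_{t-1,k}|\le A,\qquad |Z_{t-1}|\le A,\qquad |f_t-1|\le\eta. \tag{4}$$

The first failure of (4) raises an *alarm*. That record and all subsequent records are called *late*. The others are *early*.

For an early record, draw $U_t$ with density $f_t$. Let $\xi_{t,k}(y)$ be $h_k(U_t,F_t(y))$ minus its conditional mean given the past. Define $\zeta_t(y)$ in the same way from $h_*$.

For a late record, set $U_t=1$ and $\xi_{t,k}=\zeta_t=0$. At a slot, set $v_{t,k}=\xi_{t,k}=\zeta_t=0$. In every case, update

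$$R_{t,k}=\big((1-\gamma v_{t,k})R_{t-1,k}+\xi_{t,k}\big)\circ\psi_t,\qquad Z_t=(Z_{t-1}+\zeta_t)\circ\psi_t. \tag{5}$$

Noise is added only when (4) holds, and the other operations do not increase the maximum norm. So on every run,

$$|R_{t,k}|\le2A,\qquad |Z_t|\le2A. \tag{6}$$

Define $\chi_t(y)=\mathbf 1\{\ell_t\le y\}$ for an early record, and $\chi_t(y)=\pi_t(y)$ for a late one. In both cases,

$$\chi_t-F_t=\zeta_t+\sum_k\big(\xi_{t,k}-\gamma v_{t,k}R_{t-1,k}\big). \tag{7}$$

### D. The Estimates

Write $X_i=\chi_i(Y_{i-1})$. The natural estimate is $x_iX_i/p_i$, but it is unavailable for a late record that was not delivered. Two further buffer places repair this.

By reservoir sampling, keep copies of two uniformly random records $J$ and $J'$. They are chosen independently of each other and of the labels. Put $\widetilde X_i=X_i$ for early records, and $\widetilde X_i=nX_i\mathbf 1\{J=i\}$ for late records.

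If $p_i=1$, then $\ell_i\le1/x_i\le Y_{i-1}$. The record is delivered, and we set $\widehat x_i=x_i$. Otherwise we set

$$\widehat x_i=(1-\alpha)\frac{x_i}{p_i}\widetilde X_i+\alpha nx_i\mathbf 1\{J'=i\},\qquad \alpha=W^{-3}. \tag{8}$$

This vanishes for undelivered records. The sample $J$ removes the bias caused by an alarm, at a tiny cost in variance. Averaging with the independent sample $J'$ recovers that cost.

## IV. Buffer Use and Variance

The following three statements hold for every input of total size at most $W$.

**Theorem 3:** The probability of an alarm is at most $W^{-8}$.

**Theorem 4:** Whether or not an alarm occurs, the queue holds at most $B+4(L+2)A$ records after every event.

**Theorem 5:** Each $X_i$ lies in $[0,1]$ and has mean $p_i$. For every real vector $b$,

$$\mathsf{Var}\sum_ib_iX_i\le(1+2\eta)\sum_ib_i^2p_i(1-p_i).$$

PROOF OF THEOREM 1: Theorem 4 gives the buffer bound. Theorem 5 and (8) show that the estimates are nonnegative and unbiased.

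Records with $p_i=1$ contribute no variance, so restrict all sums to the others. Put $b_i=a_ix_i/p_i$ and

$$S=\sum_ia_i^2V_i=\sum_ib_i^2p_i(1-p_i).$$

Theorem 2 gives $\sum_i b_i^2\le2WS$ and $\sum_i a_i^2x_i^2\le WS$.

By Theorem 5, $\mathsf{Var}\sum_i b_iX_i\le\rho S$ with $\rho=1+2\eta$. If $a$ has only one nonzero entry we may take $\rho=1$, because a variable in $[0,1]$ with mean $p_i$ has variance at most $p_i(1-p_i)$.

Replacing $X_i$ by $\widetilde X_i$ preserves the conditional mean given the labels. By Theorem 3, it adds variance at most $W^{-8}n\sum_i b_i^2\le2W^{-6}S$. The terms involving $J'$ are independent of the rest, and contribute at most $\alpha^2n\sum_i a_i^2x_i^2\le W^{-4}S$. Therefore

$$\mathsf{Var}\sum_ia_i\widehat x_i\le\big[(1-W^{-3})^2(\rho+2W^{-6})+W^{-4}\big]S\le\rho S.$$

This proves (i). Running the scheme with $\eta/2$ gives (ii). ∎

## V. Lower Bounds

In this section the online scheme has buffer $B+D$, with $D\ge0$, and is unbiased on all inputs of total size at most $W$. The benchmark $V_i$ still refers to buffer $B$. Computation and side information are unrestricted.

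The first bound rules out a per-record guarantee with a constant number of extra places. It contrasts with the single reservoir, where none are needed.

**Theorem 6:** Let $W\ge\max\{B^2,4\}$. If $\mathsf{Var}\,\widehat x_i\le V_i$ for all records and inputs, then

$$D+1=\Omega\Big(\min\big\{B^{1/4},\sqrt{\log\log W}\big\}\Big).$$

Zero covariance is a central property of the estimates in [5]. Keeping it here requires a buffer polynomial in $W$.

**Theorem 7:** Suppose that on every input the estimates are pairwise uncorrelated and $\sum_i\mathsf{Var}\,\widehat x_i\le\sum_iV_i$. Then $B+D>(W/10^4)^{1/3}$.

Call a scheme *prompt* if each record's estimate is fixed when that record is first sent. Priority sampling and VarOpt are prompt when applied window by window.

**Theorem 8:** Let $D<B$ and $W\ge16B^2$. Every prompt scheme has an input on which

$$\sum_i\mathsf{Var}\,\widehat x_i\ \ge\ \frac1{16}\sqrt{\frac B{D+1}}\,\sum_iV_i\ >\ 0.$$

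For example, when $W=16B^2$, Theorem 1 matches the optimum with $O(\log^4B)$ extra places. A prompt scheme with the same buffer loses a factor $\Omega(\sqrt B/\log^2B)$.

## VI. Implementation and Complexity

Any composition of the maps $\psi_t$ has the form $y\mapsto\min\{\max\{y,a\},b\}$, so two numbers describe it. Each sent record carries its label, the composition since its arrival, and the composition since the previous transmission. The final message adds the remaining composition, $n$ and $X_J$. The collector recovers the thresholds by working backwards from $Y_T=1$. Thus it needs $O(1)$ numbers per delivered record.

The monitor uses only sizes to make its decisions, and retains no key of a discarded record. A direct implementation tabulates the functions on $\mathcal Y$. In exact real arithmetic, this takes storage and time per event polynomial in $W$. Theorem 1 therefore determines what a record buffer and a link permit, but does not give a line-rate implementation. It also places no bound on the delay of an individual record.

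## VII. Related Work

The optimality results of Szegedy [14] and of Cohen et al. [4] concern a single reservoir, which is our model with no slots. Ting [15] gives general conditions under which adaptive thresholds on independent priorities can be treated as fixed. Estimates that are uncorrelated for this reason fall under Theorem 7. We know of no published online scheme that attains the optimum under (1).

Buffer management for packets with values [11] maximizes the value delivered, with no unbiasedness requirement. In Theorem 2 the threshold changes only when the buffer is full or empty. The same structure appears in optimal traffic smoothing [13].

Naor, Srinivasan and Wajc [12] round a stream of probabilities online while preserving marginals and prefix counts. Buchbinder, Naor and Wajc [2] study lossless online rounding for matchings. In both settings a probability is known when the decision is made. Here it can remain unknown long after the record has left.

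The use of linear feedback comes from the self-balancing walk of Alweiss, Liu and Sawhney [1]. Tilting new points at several scales to reduce discrepancy appears in Dwivedi et al. [7]. Our additional difficulty is that the maps $\psi_t$ repeatedly collapse intervals of thresholds. The feedback (5) acts pointwise so that its bounds survive these maps.

The energy inequality in the proof of Theorem 5 is of the kind used for the LMS filter [9]. The nested insertions in the proof of Theorem 6 adapt a familiar adversary for online interval discrepancy; see [10].

## VIII. Summary and Conclusions

With polylogarithmically many extra buffer places, an online monitor on one link can estimate every record as accurately as the optimal clairvoyant monitor. It does so by correlating priorities and leaving the weights to be determined afterwards.

Two questions remain. The first is the true dependence on $W$, which for suitable $B$ lies between $\sqrt{\log\log W}$ and $\log^4W$. The second is whether the optimal total variance can be matched with working storage close to the size of the buffer.

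## IX. Proofs of Theorems

PROOF OF THEOREM 2: By induction, $q_t$ and $q_{t-1}+F_t$ are piecewise linear. Each piece has the form $a+wy$ with integers $a,w$, where $w$ lies between zero and the total size received. A cut below $1$ is a point where a piece of positive slope takes the value $1$ or $B$. It is therefore a positive fraction with denominator at most $W$. Each $Y_t$ is a cut or equals $1$, so the last assertion will follow from the first.

Put $p^\circ_t=F_t(Y_{t-1})$ and $Q_t=q_t(Y_t)\in[0,B]$. By (2), $Q_t=Q_{t-1}+p^\circ_t$ at arrivals and $Q_t=(Q_{t-1}-1)^+$ at slots. Condition (1) says exactly that the queue generated by this recursion stays at most $B$. So $p^\circ$ is feasible.

Let $\lambda_t=Y_t^{-2}$ if $Y_t<1$, and $\lambda_t=0$ otherwise. Then $p^\circ_t$ minimizes $x_t^2/r+\lambda_{t-1}r$ over $r\in(0,1]$.

Take any feasible $p'$, with queue $Q'$. Its increment is $p'_t$ at an arrival and at least $-1$ at a slot. Summation by parts, with $\lambda_T=0$, gives

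$$\sum_i\lambda_{i-1}p'_i-\sum_{\text{slots }t}\lambda_{t-1}\ \le\ \sum_t(\lambda_{t-1}-\lambda_t)Q'_t\ \le\ B\sum_t(\lambda_{t-1}-\lambda_t)^+.$$

Both inequalities are equalities for $p^\circ$, for the following reasons.

- At a slot with $Q_{t-1}<1$ we have $c_t=1$, so $\lambda_{t-1}=0$.
- If $\lambda_{t-1}>\lambda_t$, then $t$ is an arrival with $Y_t>c_t$, so $Q_t=B$.
- If $\lambda_{t-1}<\lambda_t$, then $t$ is a slot with $Y_t<c_t$, so $Q_t=0$.

Thus $\sum_i\lambda_{i-1}p'_i\le\sum_i\lambda_{i-1}p^\circ_i$. The minimizing property of each $p^\circ_i$ now gives $\sum_i x_i^2/p'_i\ge\sum_i x_i^2/p^\circ_i$. ∎

PROOF OF LEMMA 1: Set all functions to zero at $u=1$, and let $0<u<1$.

*Frequency bands.* The cosine expansion of $g$ is

$$g(U,u)=\sum_{m\ge1}\frac{2\cos(\pi mU)\sin(\pi mu)}{\pi m}.$$

For $0\le j<L$ and $M=2^j$, let $g_j$ be the sum over $M\le m<2M$. These bands are orthogonal, and $|g_j|\le1$. Put

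$$\sigma_j=\|g_j\|,\qquad \delta=\min\{u,1-u\},\qquad \theta_j=\min\{1,M\delta\}.$$

We claim that

$$\frac{\theta_j^2}{8\pi^2M}\ \le\ \sigma_j^2=\sum_{m=M}^{2M-1}\frac{2\sin^2(\pi m\delta)}{\pi^2m^2}\ \le\ \frac{2\theta_j^2}M. \tag{9}$$

The upper bound holds term by term. For the lower bound it suffices to show $\sum_m\sin^2(\pi m\delta)\ge M\theta_j^2/4$. This is immediate for $M=1$. In general the sum is at least $(M-|G|)/2$, where $G=\sum_m e^{2\pi\mathrm i m\delta}$.

If $M\delta\ge1$, then $|G|\le1/\sin(\pi\delta)\le M/2$. If $M\delta<1$ and $M\ge2$, pairing $m$ with $m+M/2$ gives $|G|\le M\cos(\pi M\delta/2)$. The sum is then at least $M\sin^2(\pi M\delta/4)\ge M(M\delta)^2/4$. This proves (9).

Define the local frequency of band $j$ by

$$\kappa_j=uM/\theta_j=\max\{1,\ uM,\ u/(1-u)\}.$$

Differentiation gives $|\dot g_j|\le2uM$ and $\|\dot g_j\|\le u\sqrt{2M}$. With (9), we obtain

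$$|\dot g_j|\le2\kappa_j,\qquad \|\dot g_j\|\le C\kappa_j\sigma_j,\qquad \Big|u\frac{d}{du}\sigma_j^2\Big|\le C\kappa_j\sigma_j^2,\qquad \frac{|\dot\kappa_j|}{\kappa_j}\le\frac1{1-u}\le2\kappa_j. \tag{10}$$

*Assigning bands to scales.* Let

$$\phi(r)=\frac{(1-|r|)^{3L}}{(1-|r|)^{3L}+|r|^{3L}}\quad\text{for }|r|\le1,$$

and let $\phi(r)=0$ otherwise. The integer translates of $\phi$ sum to one.

For $0<r<1$ we have $|\phi'|=3L\phi(1-\phi)/(r(1-r))$. On $[1/4,3/4]$ this is at most $16L\phi$. Elsewhere it is at most $6L\cdot3^{1-3L}$. Hence $|\phi'|\le C(L\phi+W^{-2})$.

Put $\phi_{jk}=\phi(\log_2\kappa_j-k)$ for $0\le k\le L$, and define

$$h_k=\sum_j\phi_{jk}g_j,\qquad v_k=\sum_j\phi_{jk}\sigma_j^2,\qquad h_*=g-\sum_kh_k.$$

Both $\phi_{jk}$ and its derivative vanish unless $2^{k-1}<\kappa_j<2^{k+1}$. In particular, $h_k$ and $v_k$ vanish near $u=1$.

(i) Use orthogonality, $\|g\|^2=u(1-u)$ and $\sum_k\phi_{jk}\le1$. The last of these gives $(\sum_k\phi_{jk}m_k)^2\le\sum_k\phi_{jk}m_k^2$.

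(ii) The pointwise bounds follow from $|g_j|\le1$. If $1-u\ge1/W$, then $1\le\kappa_j\le W$, so $\sum_k\phi_{jk}=1$. In that case $h_*$ is the Fourier tail $m\ge W$, whose squared norm is at most $1/W$. Otherwise $\|h_*\|^2\le\|g\|^2\le1/W$.

(iii) When $\phi_{jk}>0$, (9) gives $\sigma_j^2\le2\theta_ju/\kappa_j\le4\theta_ju2^{-k}$. The values $\theta_j<1$ form a geometric sequence with sum below $2$. If $\theta_j=1$, then $\kappa_j=u2^j$, so at most two such $j$ contribute to $v_k$. Thus $v_k\le16u2^{-k}$. Also $W^{-2}\le u2^{-k}$ for $u\ge1/W$.

(iv) By (10), $|\dot\phi_{jk}|\le C2^k(L\phi_{jk}+W^{-2})$. The bounds on $|\dot v_k|$ and $|\dot h_k|$ follow from the product rule, (10) and $\sum_j\sigma_j^2\le1$. Differentiation in $u$ preserves each frequency band in $U$. Therefore

$$\|\dot h_k\|^2=\sum_j\|\dot\phi_{jk}g_j+\phi_{jk}\dot g_j\|^2\le C4^k\sum_j(L^2\phi_{jk}+W^{-4})\sigma_j^2\le CL^24^k\bar v_k.\qquad∎$$

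PROOF OF THEOREM 3: We use Freedman's inequality [8]. Suppose that a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$. Then its final absolute value exceeds $a$ with probability at most $2\exp(-a^2/(2v+2ab/3))$. In particular, it is at most

$$C(\sqrt{vL}+bL) \tag{11}$$

except with probability $W^{-20}$. Early records have $f_t\le2$, so conditional variances are at most twice the squared norms in Lemma 1. Late records add no noise. The constants $C$ below do not depend on $C_1$ or $C_2$.

(i) *Values.* Fix $t$, $k$ and $y\in\mathcal Y$. Unrolling (5) along the trajectory ending at $(t,y)$ gives

$$R_{t,k}(y)=\sum_{i\le t}P_i\,\xi_{i,k}(y_{i-1}),\qquad P_i=\prod_{i<l\le t}\big(1-\gamma v_{l,k}(y_{l-1})\big). \tag{12}$$

The trajectory and the coefficients $P_i\in[0,1]$ are deterministic. By telescoping, $\sum_iP_i\gamma v_{i,k}(y_{i-1})\le1$.

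So (11) applies with $v=2/\gamma$ and $b=2L$, giving $|R_{t,k}(y)|\le C(\sqrt{L/\gamma}+L^2)$. For $Z_t(y)$ it applies with $v=2n/W\le2$ and $b=2L+2$. Both bounds are at most $A$ when $C_1$ is large.

(ii) *Slopes.* Fix consecutive points $y<y'$ of $\mathcal Y$. Put $s=\ln(y'/y)\le W^{-2}$, and write $\nabla G=(G(y')-G(y))/s$. Write $\bar v_{i,k}=v_{i,k}+W^{-2}$.

Since $L2^ks\le1$, Lemma 1(iv) shows that $\bar v_{i,k}$ varies by at most a constant factor on $[y,y']$. Integrating the bounds of Lemma 1(iv) then gives

$$|\nabla v_{i,k}|\le CL2^k\bar v_{i,k}(y'),\qquad \mathsf E\big[(\nabla\xi_{i,k})^2\mid\text{past}\big]\le CL^24^k\bar v_{i,k}(y'),\qquad |\nabla\xi_{i,k}|\le CL^22^k.$$

Every cut lies in $\mathcal Y$. Hence each $\psi_i$ either fixes both $y$ and $y'$, or maps them to the same point. In the second case $\nabla R_{i,k}=0$. Let $\tau\le t$ be the last time this happens, or zero if it never does. The time $\tau$ is deterministic, and (5) gives

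$$\nabla R_{t,k}=\sum_{\tau<i\le t}P'_i\big(\nabla\xi_{i,k}-\gamma R_{i-1,k}(y)\nabla v_{i,k}\big),\qquad P'_i=\prod_{i<l\le t}\big(1-\gamma v_{l,k}(y')\big).$$

Only arrivals contribute. Summing over them, $\sum_iP'_i\bar v_{i,k}(y')\le1/\gamma+1/W\le2/\gamma$.

By (6), the terms containing $R$ total at most $CL2^kA$ in absolute value on every run. For the other terms, (11) gives $C(L2^k\sqrt{L/\gamma}+L^32^k)$. Therefore, except with probability $W^{-20}$,

$$|\nabla R_{t,k}|\le CL2^kA. \tag{13}$$

(iii) *Densities.* Take a union bound over the times just before arrivals, the grid points and the scales. There are at most $W^9$ events. So the bounds in (i) and (ii) all hold except with probability $W^{-8}$. Suppose that they do.

Consider an arrival $t$ and consecutive grid points $y<y'\le1/x_t$. Put $u=F_t(y)\ge1/W$, so that $F_t(y')-F_t(y)\ge us$. By (3), (13) and Lemma 1(iii), on the corresponding interval,

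$$|f_t-1|\le\frac\gamma u\sum_k\big|\nabla(v_{t,k}R_{t-1,k})\big|\le\frac{C\gamma LA}u\sum_k2^k\bar v_{t,k}(y)\le C\gamma L^2A=\frac{CC_1\eta}{\sqrt{C_2}}.$$

This is at most $\eta$ when $C_2$ is large. On the first interval, from $0$ to $1/W$, we have $\sum_kv_{t,k}\le F_t$ and hence $|f_t-1|\le\gamma A\le\eta$. So (4) never fails. ∎

PROOF OF THEOREM 4: Let $N_t(y)$ count the records held after event $t$ that are marked or have label at most $y$. The queue length is $N_t(1)$. At arrivals and slots respectively, the queue rules give

$$N_t(y)=N_{t-1}(\psi_t(y))+\mathbf 1\{\ell_t\le\psi_t(y)\},\qquad N_t(y)=\big(N_{t-1}(\psi_t(y))-1\big)^+.$$

Compare these with (2) along the trajectory ending at $(t,1)$. At arrival $i$, the difference $N-q$ changes by

$$\varepsilon_i=\mathbf 1\{\ell_i\le y_{i-1}\}-F_i(y_{i-1}).$$

After a slot, it is at most the positive part of its previous value. Consequently

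$$N_t(1)\le B+\max_{0\le s\le t}\sum_{s<i\le t}\varepsilon_i.$$

A late record has $\ell_i=1/x_i$, so $\varepsilon_i\le0$. For any $s\le t$ before the alarm, (5) and (7) give

$$\sum_{i\le s}\varepsilon_i=Z_s(y_s)+\sum_kR_{s,k}(y_s).$$

By (6), this has absolute value at most $2(L+2)A$. The early terms in any interval therefore sum to at most $4(L+2)A$. ∎

PROOF OF THEOREM 5: By (3), (6) and Lemma 1(i), $|\pi_t-F_t|\le2\gamma AF_t(1-F_t)$. Hence $X_t\in[0,1]$. By (12), every $R_{t,k}(y)$ has mean zero, so (7) gives $\mathsf EX_t=p_t$.

Evaluate $v_{t,k}$, $\xi_{t,k}$ and $\zeta_t$ at $Y_{t-1}$, and write $r_{t,k}=R_{t,k}(Y_t)$. Put $b_t=0$ at slots. Define deterministic numbers backwards in time by

$$m_{T,k}=0,\qquad m_{t-1,k}=(1-\gamma v_{t,k})m_{t,k}+\gamma v_{t,k}b_t.$$

By (5),

$$m_{t,k}r_{t,k}-m_{t-1,k}r_{t-1,k}=m_{t,k}\xi_{t,k}-\gamma b_tv_{t,k}r_{t-1,k}.$$

The left side sums to zero over $t$. Substitution in (7) gives

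$$\sum_ib_i(X_i-p_i)=\sum_i\Big[b_i\Big(\zeta_i+\sum_k\xi_{i,k}\Big)-\sum_km_{i,k}\xi_{i,k}\Big].$$

The terms on the right are martingale differences. They vanish for late records, and $f_i\le1+\eta$ for early ones. By Lemma 1(i), the conditional variance of term $i$ is at most $1+\eta$ times

$$\Big\|b_ig-\sum_km_{i,k}h_k\Big\|^2\le b_i^2p_i(1-p_i)+\sum_kv_{i,k}\big((b_i-m_{i,k})^2-b_i^2\big). \tag{14}$$

Fix $k$ and suppress it. The recursion for $m$ gives

$$m_{t-1}^2-m_t^2=\gamma v_t\big[b_t^2-m_t^2-(1-\gamma v_t)(b_t-m_t)^2\big].$$

The left side sums to $m_0^2\ge0$. Hence

$$(1-\gamma)\sum_tv_t(b_t-m_t)^2\le\sum_tv_tb_t^2.$$

Now sum (14) over $i$ and use $\sum_kv_{i,k}\le p_i(1-p_i)$. The variance is at most

$$\frac{1+\eta}{1-\gamma}\sum_ib_i^2p_i(1-p_i).$$

Since $\gamma\le\eta/4$, the factor is at most $1+2\eta$. ∎

PROOF OF THEOREM 6: Let $h\ge2$ be an integer with $h^2\le B$. Put $G=h(2^h-1)$, $M=2h^2$ and $H=2M^G$.

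(i) *The inputs.* Group $0$ consists of $n_0=Bh^2H$ records of size $H$. For $1\le g\le G$, group $g$ consists of $H/(2M^g)$ records of size $H-M^g$. Larger $g$ means lighter records.

Group $0$ arrives first, followed by at most $h^2$ distinct other groups. The first $B$ records arrive together, and each later record is preceded by one slot. After any group, the input may end with a burst of $a\le B-1$ records of size $2H$ and no further slots. The total size is at most $4Bh^2H^2$.

Only intervals meeting both the opening and the final burst can violate (1). Those constraints all follow from the one for the whole input, which is $\sum_i(1-p_i)\ge a$. So the optimum is $p_i=\min\{1,x_i/z\}$, where $\sum_i(1-x_i/z)^+=a$. Since $n_0\ge2B$, we have $z\le2H$.

The assumed variance bound implies that record $i$ is lost with probability at most $1-p_i$. The case $a=0$ shows that, almost surely, nothing is lost before the final burst. The burst forces at least $a-D$ losses. Almost surely these come from records held when the burst begins.

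(ii) *What the buffer must hold.* Let $N_g$ count the held records of group $g$ at a point where the burst may begin. Sums below run over groups that have arrived.

First take $a=B-1$. Let $\mu_g$ be the sum of $1-p_i$ over group $g$. At threshold $H$, each group $g\ge1$ would have loss $1/2$. Hence $z\ge H$ and $1-H/z\le B/n_0$. It follows that $\sum_{g\ge1}|\mu_g-1/2|\le1$.

Let $\nu_g$ be the scheme's expected loss from group $g$. Then

$$\nu_g\le\min\{\mu_g,\mathsf EN_g\},\qquad \sum_g\nu_g\ge B-1-D,\qquad \sum_g\mu_g=B-1,\qquad \sum_g\mathsf EN_g\le B+D.$$

Using $|\mathsf EN_g-\mu_g|\le(\mathsf EN_g-\nu_g)+(\mu_g-\nu_g)$, we obtain

$$\sum_{g\ge1}|\mathsf EN_g-1/2|\le\Delta:=3D+2. \tag{15}$$

Next fix $g\ge1$, and let $s$ groups of index at least $g$ have arrived. At threshold $H-M^{g-1}$, each has loss at least $(1-1/M)/2$. Take $a=\lfloor s(1-1/M)/2\rfloor\ge s/2-2$. The optimal threshold is then at most $H-M^{g-1}$, so no group of index below $g$ may lose a record. Thus, almost surely,

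$$E_g:=\sum_{g'\ge g}(N_{g'}-1/2)\ge-(D+2).$$

Since $\mathsf EE_g\le\Delta$ by (15), this gives

$$\mathsf E|E_g|\le3\Delta. \tag{16}$$

We also set $E_{G+1}=0$.

(iii) *A random choice of groups.* Split $\{1,\dots,G\}$ into $h$ consecutive blocks. Arrange each as a complete binary search tree with $h$ levels. In tree $k$, independent fair signs $s_{1,k},\dots,s_{h,k}$ define a path from the root to a gap between indices. The sign $+1$ means a step toward larger indices. Round $r$ brings the group at the $r$th node of each path.

For that group in tree $k$, let $N'_{r,k}$ be the number of records held after round $r$. Let $N_{r,k}\le N'_{r,k}$ be the number held after round $h$. Define

$$S_k=\sum_rs_{r,k}(N_{r,k}-1/2),\qquad S'_k=\sum_rs_{r,k}(N'_{r,k}-1/2).$$

A node on the path has index below the final gap exactly when its sign is $+1$. So, for fixed signs, $S_k$ has the form $E_g-2E_{g'}+E_{g''}$. By (16), $\mathsf E|S_k|\le12\Delta$.

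Applying (15) after rounds $r$ and $h$ gives $\sum_k\mathsf E(N'_{r,k}-N_{r,k})\le2\Delta$ for each $r$. Summing over $r$ and averaging over $k$, we find a tree with $\mathsf E|S'_k|\le14\Delta$.

The sign $s_{r,k}$ is independent of everything up to the end of round $r$. Its coefficient in $S'_k$ has absolute value at least $1/2$, since $N'_{r,k}$ is an integer. For a convex function, a symmetric step of size at least $1/2$ gives at least the expectation of a symmetric step of size $1/2$. Backward induction on $r$ therefore gives

$$\mathsf E|S'_k|\ge\tfrac12\,\mathsf E\Big|\sum_rs_{r,k}\Big|\ge\tfrac12\sqrt{h/3}.$$

The last step is Hölder's inequality with the second and fourth moments. Hence $D+1=\Omega(\sqrt h)$.

Finally, $B\le\sqrt W$ and $\log\log(4h^2H^2)=O(h)$. We may thus take $h$ of order $\min\{\sqrt B,\log\log W\}$. If no $h\ge2$ is available, that minimum is bounded and the claim is trivial. ∎

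PROOF OF THEOREM 7: Put $K=B+D$, $b=96K^2$ and $n=97Kb$. Suppose that $W\ge10^4K^3$, so that $n\le W$. The input has $n/2$ rounds, each consisting of a slot and then two unit records.

The constant vector $p_i=1/z$, where $1/z=1/2+(B-1)/n$, is feasible. It makes (1) tight from the first arrival to the last, so it is optimal. Note that $z\le2$.

Let $I_i$ indicate delivery, and put $S=\sum_iI_i\le n/z+D$ and $\varepsilon_i=\widehat x_i-zI_i$. The hypothesis gives $\sum_i\mathsf E\widehat x_i^2\le nz$. Therefore

$$0\le\sum_i\mathsf E\varepsilon_i^2=\sum_i\mathsf E\widehat x_i^2-2nz+z^2\mathsf ES\le z^2(\mathsf ES-n/z)\le4D.$$

In particular, $\mathsf ES\ge n/2$.

Divide the input into blocks of $b/2$ rounds. Let $S_j$ count the delivered records of block $j$. Let $O_j\le b/2$ count its slots at which no previously unsent record is sent. Since $S\le n/2+K-\sum_jO_j$, we have $\sum_j\mathsf EO_j\le K$. The buffer bound gives $|S_j-b/2|\le K+O_j$. Hence

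$$\sum_j\mathsf{Var}\,S_j\le2K^2n/b+bK.$$

Because the estimates are uncorrelated, their total variance is the sum of the variances of the block totals. It is therefore at most

$$2z^2\sum_j\mathsf{Var}\,S_j+2b\sum_i\mathsf E\varepsilon_i^2\le n/6+16bK<n/3.$$

But $S\le3n/4$, so Cauchy–Schwarz shows that the total variance is at least $n^2/\mathsf ES-n\ge n/3$. This is a contradiction. ∎

PROOF OF THEOREM 8: Put $n=8B$ and $m=\lceil\sqrt{B(D+1)}\rceil\le B$. The first input consists of $n$ unit records followed by $m$ slots. The second continues with $B$ records of size $n$. Their optimal total variances are positive, and are at most $n^2/B$ and $n^2/m$ respectively.

Let $\mu$ be the expected sum of the estimates of the records sent in the $m$ slots. Promptness makes $\mu$ the same on both inputs.

If $\mu\ge n/2$, Cauchy–Schwarz shows that the total variance on the first input is at least $n^2/(4m)-n\ge n^2/(8m)$. The ratio to the optimum is at least $B/(8m)$.

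If $\mu<n/2$, consider the second input. We may assume that its total variance is at most $n^2$, since otherwise the ratio exceeds $m$. Then at most one large record is lost in expectation. So at most $D+1$ unit records, in expectation, are first sent at the end. Their estimates have expected sum above $n/2$. The total variance is thus at least

$$\frac{n^2}{4(D+1)}-n\ge\frac{n^2}{8(D+1)},$$

and the ratio is at least $m/(8(D+1))$.

In both cases the ratio is at least $\frac1{16}\sqrt{B/(D+1)}$. ∎

## References

[1] R. Alweiss, Y.P. Liu, M. Sawhney, "Discrepancy minimization via a self-balancing walk", STOC 2021; arXiv:2006.14009.

[2] N. Buchbinder, J. Naor, D. Wajc, "Lossless online rounding for online bipartite matching (despite its impossibility)", SODA 2023; arXiv:2106.04863.

[3] M.T. Chao, "A general purpose unequal probability sampling plan", *Biometrika*, vol. 69, 1982.

[4] E. Cohen, N. Duffield, H. Kaplan, C. Lund, M. Thorup, "Stream sampling for variance-optimal estimation of subset sums", SODA 2009; arXiv:0803.0473.

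[5] N. Duffield, C. Lund, M. Thorup, "Flow sampling under hard resource constraints", ACM SIGMETRICS 2004.

[6] N. Duffield, C. Lund, M. Thorup, "Learn more, sample less: control of volume and variance in network measurement", *IEEE Transactions on Information Theory*, vol. 51, 2005.

[7] R. Dwivedi, O.N. Feldheim, O. Gurel-Gurevich, A. Ramdas, "The power of online thinning in reducing discrepancy", *Probability Theory and Related Fields*, vol. 174, 2019.

[8] D.A. Freedman, "On tail probabilities for martingales", *Annals of Probability*, vol. 3, 1975.

[9] B. Hassibi, A.H. Sayed, T. Kailath, "$H^\infty$ optimality of the LMS algorithm", *IEEE Transactions on Signal Processing*, vol. 44, 1996.

[10] H. Jiang, J. Kulkarni, S. Singla, "Online geometric discrepancy for stochastic arrivals with applications to envy minimization", arXiv:1910.01073.

[11] A. Kesselman, Z. Lotker, Y. Mansour, B. Patt-Shamir, B. Schieber, M. Sviridenko, "Buffer overflow management in QoS switches", STOC 2001.

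[12] J. Naor, A. Srinivasan, D. Wajc, "Online dependent rounding schemes for bipartite matchings, with applications", arXiv:2301.08680.

[13] J.D. Salehi, Z.-L. Zhang, J. Kurose, D. Towsley, "Supporting stored video: reducing rate variability and end-to-end resource requirements through optimal smoothing", *IEEE/ACM Transactions on Networking*, vol. 6, 1998.

[14] M. Szegedy, "The DLT priority sampling is essentially optimal", STOC 2006.

[15] D. Ting, "Adaptive threshold sampling", arXiv:1708.04970.
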